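\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Ub}{\mathcal{U}_{b}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\intercal}}

\begin{document}

\title{A Global Maximum Principle for Quadratic Forward-Backward Systems with Invertibly Controlled Diffusion and Non-convex Sample-wise Terminal Constraints}
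\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the optimal control of a forward-backward stochastic system whose backward equation is scalar, has a generator of quadratic growth and has a bounded terminal value. The control enters the forward diffusion invertibly, and the terminal forward state must lie in a set $K$ almost surely. Ji and Xu obtained a first-order condition for this problem when $K$ is convex and the terminal data are smooth. Under their conditions on the dynamics, we prove a global maximum principle for an arbitrary set $K$, for terminal data that are only Borel in the forward state, and for square-integrable controls. It holds at every positive time, and at the terminal time it implies their theorem. It involves a nonlinear excess function, defined by a two-point boundary value problem from the behavior of the generator at infinity. In the one-dimensional scale-invariant case we show that this function is minimal, and we determine exactly when the linear global condition is valid. We apply the result to robust recursive utility maximization with a non-concave terminal utility.

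\section{Introduction}

Backward stochastic differential equations (BSDEs) with quadratic growth in $z$ \cite{Kob} describe risk-sensitive costs \cite{EH} and preferences that are robust to model uncertainty \cite{FMM,Ski}. In such models the terminal state is often subject to a sample-wise constraint, that is, one which must hold with probability one. Bankruptcy prohibition \cite{BJPZ} is the standard example.

We consider the problem of minimizing $\E[h(X_T^u,Y_0^u)]$ subject to
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dX_t^u&=b(t,X_t^u,u_t)\,dt+\sigma(t,X_t^u,u_t)\,dW_t,\\
dY_t^u&=-f(t,X_t^u,Y_t^u,Z_t^u,u_t)\,dt+(Z_t^u)\tp dW_t,\\
X_0^u&=x_0,\qquad Y_T^u=\Phi(X_T^u),\qquad X_T^u\in K\quad\PP\text{-a.s.}
\end{aligned}\right.
\end{equation}
Here $Y^u$ is scalar, $f$ has quadratic growth in $z$, $\Phi$ is bounded, and $u\mapsto\sigma(t,x,u)$ is invertible. We are interested in the case where $K$ is not convex, or $\Phi$ is neither convex nor smooth. This happens with all-or-nothing targets and with option-like rewards.

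El Karoui, Peng and Quenez \cite{EPQ01} proposed to treat the terminal state $\xi=X_T^u$ as the control. For Lipschitz generators and convex $K$, Ji and Zhou \cite{JZ} and Ji and Peng \cite{JP} combined this backward formulation with Ekeland's principle, and Wei \cite{Wei} treated fully coupled systems. The work closest to ours is that of Ji and Xu \cite{JX}, who allow quadratic generators. They assume that $K$ is convex, that $\Phi$ and $h$ are $C^1$, and that $\xi$ has a moment of order $4\bar p^*$, where $\bar p^*>1$ is determined by a reverse H\"older inequality. They prove that an optimal $\bar\xi$ satisfies
\begin{equation}\label{JXcond}
\langle p_T+q_T\Phi_x(\bar\xi)+a_0h_x(\bar\xi,\bar Y_0),\,v-\bar\xi\rangle\ge0,\qquad v\in K,\quad\PP\text{-a.s.},
\end{equation}
where $(p,q)$ is the adjoint process and $a_0\ge0$ is the cost multiplier. Global maximum principles for quadratic generators were obtained by Hu, Ji and Xu \cite{HJX} and, for convex generators with unbounded terminal values, by Hu, Li and Wen \cite{HLW}. These two papers allow a non-convex control domain, but they have no state constraint, and their spike variations in time do not preserve $X_T\in K$.

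The obvious candidate for a global version of \eqref{JXcond} is the linear condition
\begin{equation}\label{linear}
\langle p_T,v-\bar\xi\rangle+q_T\big(\Phi(v)-\Phi(\bar\xi)\big)+a_0\big(h(v,\bar Y_0)-h(\bar\xi,\bar Y_0)\big)\ge0,\qquad v\in K.
\end{equation}
For quadratic generators it is false, even when $K$ is an interval and $\Phi$ is $C^1$. Our main result, Theorem \ref{thm-SMP}, gives the correct condition. Choose the sign of $Y$ so that $q\ge0$. Under Assumption \ref{ass}, which follows from the hypotheses of \cite{JX}, and for any nonempty set $K$, every local minimizer in $L^\nu$, $2\le\nu<\infty$, satisfies almost surely
\begin{equation}\label{intro-main}
\langle p_T,v-\bar\xi\rangle+q_T\,S_T\big(\bar\xi,v-\bar\xi,\Phi(v)-\Phi(\bar\xi)\big)+a_0\big(h(v,\bar Y_0)-h(\bar\xi,\bar Y_0)\big)\ge0,\qquad v\in K.
\end{equation}
The excess function is $S_T(x,w,\eta)=\psi'(0)$, where
\[
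\psi''(m)+2G_T(x+mw,\psi'(m),w)=0,\qquad\psi(0)=0,\quad\psi(1)=\eta,
\]
and $G_T$, defined in \eqref{defG}, is the lower quadratic growth rate of the generator. No limit at infinity is assumed to exist. For a generator $\frac\gamma2|z|^2+o(|z|^2)$ one finds $S_T=(e^{\gamma\eta}-1)/\gamma$. The same multiplier gives a corresponding inequality at every time $t\in(0,T]$, against every admissible terminal state.

Since $S_T=\eta+O(\eta^2)$, condition \eqref{intro-main} implies \eqref{JXcond} in the setting of \cite{JX}, and it is strictly stronger there (Corollary \ref{cor-JX} and Remark \ref{rem-strict}). When $h(x,y)=y$ and $x_0$ satisfies an interior condition, the multiplier is normal and the dynamic form of the principle is also sufficient (Corollary \ref{cor-normal}). For a scalar driftless forward state, the cost $Y_0$, and generators independent of $(t,y)$ and homogeneous of degree two, $S_T$ cannot be lowered at any point with $w\ne0$. In that class, \eqref{linear} is a necessary condition for all terminal data exactly when $G_T\le0$ (Proposition \ref{prop-sharp}). We keep two restrictions of \cite{JX}, the invertibility of $\sigma$ and the boundedness of $\Phi$, and we do not study the existence of optimal controls.

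There are three difficulties. First, convex perturbations leave $K$, so we must switch from $\bar\xi$ to another control on an event of small probability $\varepsilon$. The quadratic term then contributes at order $\varepsilon$, which is the order of the linear terms, and the usual first-order expansion fails. Second, this contribution depends on the speed at which the event is revealed and on the directions of $W$ that reveal it. Third, the constraint $X_0=x_0$ must be met exactly, although $K$ need not be closed and the cost need not be continuous.

We reveal the event during a short time interval, by means of a martingale $M$ in $[0,1]$ whose volatility is large and is chosen step by step to make the generator almost minimal. On this interval $X$ is close to an affine function of $M$, and $Y$ is bounded above, up to a small error, by a translate of $\psi(M)$. Before the interval the perturbation is of size $\varepsilon$, and an exact duality identity carries it back to time zero. The multiplier comes from a separation argument in the variables $(X_0,e^{\kappa Y_0})$ and from Brouwer's theorem.

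Several ingredients are borrowed. That randomization convexifies the value function for Lipschitz generators is known from Bouchard, Elie and R\'eveillac \cite{BER}; see also \cite{Dum}. The equation for $\psi$ is an analogue at infinity of the equation for the $g$-affine functions of Jia and Peng \cite{JiaP}, and Wang \cite{Wang} represents solutions of a particular quadratic system with two-valued terminal data as functions of a conditional probability. The use of Brouwer's theorem in multiplier rules is classical \cite{Hal}. Our treatment of linear equations with BMO coefficients follows \cite{BC,JX}.

Section 2 contains the preliminaries and the two formulations of the problem. In Section 3 we prove the maximum principle and discuss its sharpness. Section 4 applies it to robust recursive utility maximization.

\section{Preliminaries and problem formulation}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, let $(\F_t)$ be its augmented filtration, and write $\E_t=\E[\,\cdot\mid\F_t]$. Matrices carry the scalar product $\langle A,B\rangle=\mathrm{tr}(AB\tp)$. We denote by $\mathcal S^\nu$ the space of continuous adapted processes with $\E\sup_t|X_t|^\nu<\infty$, and by $\mathcal M^{2,\nu}$ the space of progressively measurable processes with $\E(\int_0^T|\theta_t|^2dt)^{\nu/2}<\infty$. The constant $C$ may change from line to line. We set
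\[
\varphi_\gamma(\eta)=\frac{e^{\gamma\eta}-1}{\gamma}\quad(\gamma\ne0),\qquad\varphi_0(\eta)=\eta.
\]

For a progressively measurable $\mu$, let $\|\mu\|_{\BMO}^2=\sup_\tau\|\E_\tau\int_\tau^T|\mu_s|^2ds\|_\infty$, the supremum being over stopping times. Let $\mathcal E(\mu)$ be the stochastic exponential of $\int\mu\tp dW$. If $\|\mu\|_{\BMO}\le R$, then
\begin{equation}\label{bmo}
\E\Big(\int_0^T|\mu_s|^2ds\Big)^k\le k!\,R^{2k}\quad(k\in\mathbb N),\qquad
\E_\tau\Big[\sup_{s\in[\tau,T]}\Big(\frac{\mathcal E(\mu)_s}{\mathcal E(\mu)_\tau}\Big)^{\beta_0}\Big]\le C,
\end{equation}
where $\beta_0>1$ and $C$ depend only on $R$. The first bound is the energy inequality. The second is the reverse H\"older inequality combined with Doob's inequality; see \cite[p.~26 and Theorem 3.1]{Kaz}.

We also use the standard estimate for a linear SDE $dP=(A_sP+a_s)ds+(B_sP+c_s)dW$ with bounded linear maps $A_s,B_s$. For every $\beta\ge1$,
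\begin{equation}\label{sde}
\E\sup_{s\le T}|P_s|^\beta\le C\,\E\Big[|P_0|^\beta+\Big(\int_0^T|a_s|ds\Big)^\beta+\Big(\int_0^T|c_s|^2ds\Big)^{\beta/2}\Big].
\end{equation}

\subsection{Classical formulation}

Fix $\nu\in[2,\infty)$, $x_0\in\R^n$ and an arbitrary nonempty set $K\subset\R^n$. The classical problem is to minimize $\E[h(X_T^u,Y_0^u)]$ over the $\R^{n\times d}$-valued controls $u\in\mathcal M^{2,\nu}$ that satisfy \eqref{fbsde}.

As in \cite{JX}, suppose that $b$ and $\sigma$ are continuous, that they are $C^1$ in $(x,u)$ with bounded derivatives, and that $|\sigma(t,x,u)-\sigma(t,x,u')|\ge\alpha|u-u'|$ for some $\alpha>0$. Then $u\mapsto\sigma(t,x,u)$ has an inverse $\tilde\sigma(t,x,\cdot)$, which is $C^1$ in $(x,\theta)$ with bounded derivatives. Put
\[
l(t,x,\theta)=-b(t,x,\tilde\sigma(t,x,\theta)),\qquad g(t,x,y,z,\theta)=f(t,x,y,z,\tilde\sigma(t,x,\theta)).
\]

\subsection{Backward formulation}

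Let $\Uad$ be the set of $\xi\in L^\nu(\F_T;\R^n)$ that take values in $K$ outside a null set. For $\xi\in\Uad$ consider
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX_t^\xi&=-l(t,X_t^\xi,\theta_t^\xi)\,dt+\theta_t^\xi\,dW_t,&X_T^\xi&=\xi,\\
dY_t^\xi&=-g(t,X_t^\xi,Y_t^\xi,Z_t^\xi,\theta_t^\xi)\,dt+(Z_t^\xi)\tp dW_t,\quad&Y_T^\xi&=\Phi(\xi),
\end{aligned}\right.
\end{equation}
and the cost $J(\xi)=\E[h(\xi,Y_0^\xi)]$. We call $\xi\in\Uad$ \emph{feasible} if $X_0^\xi=x_0$. By the $L^\nu$ theory of Lipschitz BSDEs \cite[Theorem 5.1]{EPQ97}, the map $u\mapsto X_T^u$ identifies the classical problem with the minimization of $J$ over feasible controls. A feasible $\bar\xi$ is \emph{locally optimal} if $J(\xi)\ge J(\bar\xi)$ for all feasible $\xi$ in some $L^\nu$-neighborhood of $\bar\xi$.

From now on we work with \eqref{state}, under the following standing assumption only.

\begin{assumption}\label{ass}
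The functions $l,g,\Phi,h$ are deterministic and Borel, and there is $L>0$ such that:

(i) $l$ is $C^1$ in $(x,\theta)$, and $|l(t,0,0)|$, $|l_x|$, $|l_\theta|$ are bounded by $L$;

(ii) $g$ is $C^1$ in $(x,y,z,\theta)$, $|g(t,x,0,0,\theta)|\le L$, $|g_y|\le L$, and
\[
|g_x|\le L(1+|y|+|z|^2),\qquad|g_z|\le L(1+|z|),\qquad|g_\theta|\le L(1+|y|+|z|);
\]

(iii) $\Phi$ is bounded, $h$ is $C^1$ in $y$, $|h(x,0)|\le L(1+|x|^2)$ and $|h_y|\le L(1+|x|+|y|)$.
\end{assumption}

\begin{remark}
In \cite{JX}, the generator $f$ satisfies (ii) with $u$ in place of $\theta$, so (i) and (ii) follow from the chain rule after enlarging $L$. Their conditions on $\Phi$ and $h$ imply (iii). Their problem is the case in which $\nu=4\bar p^*$, $K$ is convex, and $\Phi$ and $h$ are $C^1$.
\end{remark}

Condition (ii) gives
\begin{equation}\label{growth}
|g(t,x,y,z,\theta)|\le L\big(1+|y|+|z|+\tfrac12|z|^2\big)\le L(2+|y|+|z|^2).
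\end{equation}
The next result is known; see \cite{EPQ97}, \cite{Kob} and \cite[Section 2.2]{JX}.

\begin{theorem}\label{thm-wp}
For each $\xi\in\Uad$, system \eqref{state} has a solution $\Lambda^\xi=(X^\xi,Y^\xi,Z^\xi,\theta^\xi)$ with $X^\xi\in\mathcal S^2$, $Y^\xi$ bounded and $Z^\xi,\theta^\xi\in\mathcal M^{2,2}$. It is unique in this class on every interval $[t,T]$. Moreover $\|Y^\xi\|_\infty+\|Z^\xi\|_{\BMO}\le A$, where $A$ depends only on $L$, $T$ and $\|\Phi\|_\infty$.
\end{theorem}

Uniqueness has the following consequence, which we call \emph{locality}. If $(B_j)$ is a finite $\F_t$-measurable partition and $\xi=\sum_j\one_{B_j}\xi_j$ with $\xi_j\in\Uad$, then $\xi\in\Uad$ and $\Lambda^\xi=\sum_j\one_{B_j}\Lambda^{\xi_j}$ on $[t,T]$.

Suppose that $(\tilde X,\tilde\theta)\in\mathcal S^2\times\mathcal M^{2,2}$ satisfies $d\tilde X_s=-(l(s,\tilde X_s,\tilde\theta_s)+F_s)ds+\tilde\theta_sdW_s$ on $[\tau,t]$. The usual a priori estimate \cite[Proposition 3.2]{BDHPS} reads
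\begin{equation}\label{lip}
\E_\tau\Big[\sup_{[\tau,t]}|X^\xi-\tilde X|^2+\int_\tau^t|\theta^\xi_s-\tilde\theta_s|^2ds\Big]\le C\,\E_\tau\Big[|X_t^\xi-\tilde X_t|^2+\Big(\int_\tau^t|F_s|ds\Big)^2\Big].
\end{equation}
In particular,
\begin{equation}\label{Xbounded}
\|X^\xi-X^{\xi'}\|_\infty\le C\|\xi-\xi'\|_\infty,\qquad\xi,\xi'\in\Uad.
\end{equation}

\section{Stochastic maximum principle}

Fix a feasible $\bar\xi$, with trajectory $\bar\Lambda=(\bar X,\bar Y,\bar Z,\bar\theta)$. For $\xi\in\Uad$ put
\[
\Delta X^\xi=X^\xi-\bar X,\qquad\Delta Y^\xi=Y^\xi-\bar Y,\qquad\Delta h^\xi=h(\xi,\bar Y_0)-h(\bar\xi,\bar Y_0),
\]
and define $\Delta Z^\xi$ and $\Delta\theta^\xi$ in the same way. Let $\Ub$ be the set of $\xi\in\Uad$ for which $\xi-\bar\xi$ is bounded. For such $\xi$, both $\Delta X^\xi$ and $\Delta Y^\xi$ are bounded. This is why we shall need no high moments of $\bar\xi$.

Replacing $Y,Z,\Phi,g,h$ by $-Y$, $-Z$, $-\Phi$, $-g(t,x,-y,-z,\theta)$, $h(x,-y)$ changes neither the problem nor Assumption \ref{ass}. We may therefore adopt the sign convention
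\begin{equation}\label{sign}
\bar h_y:=\E[h_y(\bar\xi,\bar Y_0)]\ge0.
\end{equation}

We begin with a one-sided form of the linearization estimate for quadratic BSDEs.

\begin{proposition}\label{prop-comp}
Let $\xi\in\Uad$ and $0\le\tau<t\le T$. Let $\tilde Y$ be a bounded continuous adapted process with $d\tilde Y_s=-\tilde f_sds+\tilde Z_s\tp dW_s$ on $[\tau,t]$, where $\|\tilde Z\one_{[\tau,t]}\|_{\BMO}\le R$. Put
\[
F_s=g(s,X_s^\xi,\tilde Y_s,\tilde Z_s,\theta_s^\xi)-\tilde f_s,
\]
and suppose that $\int_\tau^t|F_s|ds$ has moments of all orders. Then, for either sign,
\[
\pm(Y_\tau^\xi-\tilde Y_\tau)\le C\Big(\E_\tau\Big[\Big(\big(\pm(Y_t^\xi-\tilde Y_t)\big)^++\int_\tau^t(\pm F_s)^+ds\Big)^k\Big]\Big)^{1/k},
\]
where $k>1$ and $C$ depend only on $L,T,A,R$.
\end{proposition}

\begin{proof}
The differences $D=Y^\xi-\tilde Y$ and $V=Z^\xi-\tilde Z$ satisfy $dD=-(\lambda D+\mu\tp V+F)ds+V\tp dW$, with $|\lambda|\le L$ and $|\mu|\le L(1+|Z^\xi|+|\tilde Z|)$. Extend $\mu$ by zero outside $[\tau,t]$ and let $\Gamma_s=\exp(\int_\tau^s\lambda)\,\mathcal E(\mu)_s$. Then $\Gamma D+\int_\tau^\cdot\Gamma F\,ds$ is a local martingale. It is dominated by $\sup\Gamma\cdot(\|D\|_\infty+\int_\tau^t|F|ds)$, which is integrable by \eqref{bmo}. Hence $D_\tau=\E_\tau[\Gamma_tD_t+\int_\tau^t\Gamma_sF_sds]$. Since $\Gamma>0$, H\"older's inequality and \eqref{bmo} give the claim, with $k$ conjugate to $\beta_0$.
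\end{proof}

\subsection{Variational equation}

We first show that the state is stable under changes of the control on small events.

\begin{lemma}\label{lem-stab}
Let $\xi_j,\xi\in\Uad$ satisfy $\xi_j\to\xi$ in $L^2$ and $\PP(\xi_j\ne\xi)\to0$. Then $(X^{\xi_j},Y^{\xi_j})\to(X^\xi,Y^\xi)$ in $\mathcal S^2$ and $(Z^{\xi_j},\theta^{\xi_j})\to(Z^\xi,\theta^\xi)$ in $\mathcal M^{2,2}$.
\end{lemma}

\begin{proof}
The assertions about $X$ and $\theta$ follow from \eqref{lip}. Consequently
\[
F^j=g(\cdot,X^{\xi_j},Y^\xi,Z^\xi,\theta^{\xi_j})-g(\cdot,\Lambda^\xi)
\]
tends to zero in $dt\otimes d\PP$-measure. By \eqref{growth}, $|F^j|\le C(1+|Z^\xi|^2)$. Dominated convergence and \eqref{bmo} show that $\Theta_j=|\Phi(\xi_j)-\Phi(\xi)|+\int_0^T|F_s^j|ds$ tends to zero in every $L^k$.

Proposition \ref{prop-comp} gives $|Y_s^{\xi_j}-Y_s^\xi|^k\le C\E_s[\Theta_j^k]$. By Doob's inequality, $\sup_s|Y_s^{\xi_j}-Y_s^\xi|\to0$ in probability, and hence in $L^2$ by boundedness. Finally, It\^o's formula for $|Y^{\xi_j}-Y^\xi|^2$ and \eqref{growth} give
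\[
\E\int_0^T|Z^{\xi_j}-Z^\xi|^2ds\le\E\Theta_j^2+C\,\E\Big[\sup_s|Y_s^{\xi_j}-Y_s^\xi|\int_0^T(1+|Z^{\xi_j}|^2+|Z^\xi|^2)ds\Big],
\]
and the right side tends to zero by \eqref{bmo}.
\end{proof}

For $\xi\in\Uad$, set $g_x^\xi(s)=\int_0^1g_x(s,\bar\Lambda_s+\lambda(\Lambda_s^\xi-\bar\Lambda_s))d\lambda$, and define $g_y^\xi,g_z^\xi,g_\theta^\xi,l_x^\xi,l_\theta^\xi$ likewise. We view $l_x^\xi$ and $l_\theta^\xi$ as linear maps into $\R^n$, and denote their adjoints by a star. The differences satisfy the exact variational equation
\begin{equation}\label{var}
\left\{
\begin{aligned}
d\Delta X^\xi&=-\big(l_x^\xi\Delta X^\xi+l_\theta^\xi\Delta\theta^\xi\big)ds+\Delta\theta^\xi dW,\\
d\Delta Y^\xi&=-\big(\langle g_x^\xi,\Delta X^\xi\rangle+g_y^\xi\Delta Y^\xi+\langle g_z^\xi,\Delta Z^\xi\rangle+\langle g_\theta^\xi,\Delta\theta^\xi\rangle\big)ds+(\Delta Z^\xi)\tp dW.
\end{aligned}\right.
\end{equation}
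Its dual system, with initial value $(p_0,q_0)\in\R^n\times\R$, is
\begin{equation}\label{dual}
\left\{
\begin{aligned}
dp^\xi&=\big((l_x^\xi)^*p^\xi+q^\xi g_x^\xi\big)ds+\big((l_\theta^\xi)^*p^\xi+q^\xi g_\theta^\xi\big)dW,\\
dq^\xi&=q^\xi g_y^\xi\,ds+q^\xi(g_z^\xi)\tp dW.
\end{aligned}\right.
\end{equation}
For $\xi=\bar\xi$ the coefficients are the derivatives of $l$ and $g$ along $\bar\Lambda$, and we omit the superscript.

\begin{lemma}\label{lem-dual}
Fix $(p_0,q_0)$. System \eqref{dual} has a unique solution, and $q^\xi$ is $q_0$ times a positive process. Moreover:

(i) there are $\beta>1$ and $C$, independent of $\xi$ and $(p_0,q_0)$, such that $\E\sup_s(|p_s^\xi|+|q_s^\xi|)^\beta\le C(|p_0|+|q_0|)^\beta$;

(ii) for $\xi\in\Ub$ and $\tau\in[0,T]$,
\[
\langle p_0,\Delta X_0^\xi\rangle+q_0\Delta Y_0^\xi=\E\big[\langle p_\tau^\xi,\Delta X_\tau^\xi\rangle+q_\tau^\xi\Delta Y_\tau^\xi\big];
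\]

(iii) if $\xi_j\to\bar\xi$ in $L^2$ and $\PP(\xi_j\ne\bar\xi)\to0$, then $\E\sup_s(|p_s^{\xi_j}-p_s|+|q_s^{\xi_j}-q_s|)\to0$.
\end{lemma}

\begin{proof}
We have $q^\xi=q_0\exp(\int_0^\cdot g_y^\xi ds)\,\mathcal E(g_z^\xi)$. Given $q^\xi$, the equation for $p^\xi$ is linear with a bounded homogeneous part, so it has a unique solution.

(i) The norms $\|g_z^\xi\|_{\BMO}$ are bounded uniformly in $\xi$. Thus $\|\sup|q^\xi|\|_{L^{\beta_0}}\le C|q_0|$ for some $\beta_0>1$. Since $|g_x^\xi|+|g_\theta^\xi|^2\le C(1+|\bar Z|^2+|Z^\xi|^2)$, H\"older's inequality and \eqref{bmo} bound the $L^\beta$ norms of $\int_0^T|q^\xi g_x^\xi|ds$ and $(\int_0^T|q^\xi g_\theta^\xi|^2ds)^{1/2}$ by $C|q_0|$, for any fixed $\beta\in(1,\beta_0)$. Now apply \eqref{sde}.

(ii) By \eqref{var}, \eqref{dual} and It\^o's formula, $\langle p^\xi,\Delta X^\xi\rangle+q^\xi\Delta Y^\xi$ has no drift. It is dominated by $C\sup(|p^\xi|+|q^\xi|)$, so it is a martingale.

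(iii) Write $j$ for the superscript $\xi_j$. We claim that
\begin{equation}\label{coefconv}
\int_0^T\big(|l_x^j-l_x|+|l_\theta^j-l_\theta|^2+|g_x^j-g_x|+|g_y^j-g_y|+|g_z^j-g_z|^2+|g_\theta^j-g_\theta|^2\big)ds\to0
\end{equation}
in probability. By Lemma \ref{lem-stab}, every subsequence has a further subsequence along which $\Lambda^j\to\bar\Lambda$ in $L^2(0,T)$ almost surely. On such a path the integrand tends to zero in measure. It is bounded by $C(1+|\bar Z|^2+|Z^j|^2)$, which converges in $L^1(0,T)$. The generalized dominated convergence theorem proves the claim.

The formula for $q^j$ now gives $\sup|q^j-q|\to0$ in probability, and hence in $L^1$ by (i). The process $p^j-p$ solves a linear SDE with homogeneous part $((l_x^j)^*,(l_\theta^j)^*)$, zero initial value, and free terms
\[
a^j=(l_x^j-l_x)^*p+q^jg_x^j-qg_x,\qquad c^j=(l_\theta^j-l_\theta)^*p+q^jg_\theta^j-qg_\theta.
\]
The variables $\int_0^T|a^j|ds+(\int_0^T|c^j|^2ds)^{1/2}$ tend to zero in probability by \eqref{coefconv}. They are bounded in $L^\beta$ by the proof of (i), so they tend to zero in $L^1$. Estimate \eqref{sde} with exponent $1$ completes the proof.
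\end{proof}

\subsection{Excess function and fast randomization}

For $t\in(0,T]$, $x,w\in\R^n$ and $\zeta\in\R$, define
\begin{equation}\label{defG}
G_t(x,\zeta,w)=\lim_{\delta\downarrow0}\ \liminf_{\mu\in\R^d,\ |\mu|\to\infty}\ \sup_{s\in(t-\delta,t)}\frac{g(s,x,0,\zeta\mu,w\mu\tp)}{|\mu|^2}.
\end{equation}
The outer limit exists by monotonicity. From \eqref{growth} and the substitution $\mu\to c\mu$ we get
\begin{equation}\label{Gprop}
|G_t(x,\zeta,w)|\le\tfrac L2\zeta^2,\qquad G_t(x,c\zeta,cw)=c^2G_t(x,\zeta,w)\quad(c\in\R).
\end{equation}
The derivative bounds in Assumption \ref{ass}(ii) give, for $|\zeta|,|\zeta'|\le R$,
\begin{equation}\label{Glip}
|G_t(x,\zeta,w)-G_t(x',\zeta',w')|\le L\big(R^2|x-x'|+R|\zeta-\zeta'|+R|w-w'|\big).
\end{equation}

\begin{lemma}\label{lem-arc}
Fix $t\in(0,T]$. For every $(x,w,\eta)\in\R^n\times\R^n\times\R$, the problem
\begin{equation}\label{bvp}
\psi''(m)+2G_t(x+mw,\psi'(m),w)=0,\qquad\psi(0)=0,\quad\psi(1)=\eta,
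\end{equation}
has a unique solution $\psi\in C^2[0,1]$. It satisfies $|\psi'|\le|\eta|e^{L|\eta|}$ and $|\psi''|\le L|\psi'|^2$, and it depends continuously on $(x,w,\eta)$ in $C^1[0,1]$. The excess function
\[
S_t(x,w,\eta):=\psi'(0)
\]
is therefore continuous. If $G_t(\cdot,\zeta,\cdot)\le\frac\gamma2\zeta^2$ for all $\zeta$, then $S_t(x,w,\eta)\le\varphi_\gamma(\eta)$, and the same holds with both inequalities reversed. In particular,
\begin{equation}\label{Sbounds}
\varphi_{-L}(\eta)\le S_t(x,w,\eta)\le\varphi_L(\eta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta^c$ be the maximal solution of $\zeta'=-2G_t(x+mw,\zeta,w)$ with $\zeta(0)=c$. Let $I$ be the set of $c$ for which it exists on $[0,1]$. By \eqref{Glip} solutions do not cross, and $\zeta^0\equiv0$. Thus $I$ is an open interval containing $0$, and $\eta(c)=\int_0^1\zeta^c\,dm$ is continuous and strictly increasing on $I$. For $c\in I\setminus\{0\}$ the function $\zeta^c$ has constant sign, and $|(\ln|\zeta^c|)'|\le L|\zeta^c|$. Therefore
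\[
\max_{[0,1]}|\zeta^c|\le e^{L|\eta(c)|}\min_{[0,1]}|\zeta^c|\le|\eta(c)|e^{L|\eta(c)|}.
\]

Suppose that $\eta(\cdot)$ is bounded above. Then the functions $\zeta^c$ with $0<c\in I$ are uniformly bounded, so $c^*=\sup I$ is finite. By continuous dependence, $\zeta^{c^*}$ obeys the same bound for as long as it exists in $[0,1]$. Hence $c^*\in I$, which is impossible because $I$ is open. In the same way $\eta(\cdot)$ is unbounded below. This proves existence, uniqueness and the bounds. Continuity in the data follows from the bounds, the Arzel\`a--Ascoli theorem and uniqueness.

Finally, $(\varphi_\gamma\circ\psi)''=e^{\gamma\psi}(\gamma|\psi'|^2-2G_t)$. If this is nonnegative, then $\varphi_\gamma\circ\psi$ is convex. Its initial slope $\psi'(0)$ is then at most its total increment $\varphi_\gamma(\eta)$. The reverse case is the same, and \eqref{Sbounds} follows from \eqref{Gprop}.
\end{proof}

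We call $\psi$ the \emph{arc} with data $(x,w,\eta)$.

\begin{remark}\label{rem-explicit}
Suppose that $g(t,x,0,z,\theta)=\frac12z\tp Q(t,x)z+o(|z|^2)$ as $|z|\to\infty$, uniformly in the other variables, with $Q$ symmetric and continuous. Then $G_t=\frac12\gamma(t,x)\zeta^2$, where $\gamma(t,x)$ is the smallest eigenvalue of $Q(t,x)$. Solving for $1/\psi'$ shows that $S_t(x,w,\eta)$ is the unique number $c$ for which
\[
\int_0^1\frac{c\,dm}{1+c\int_0^m\gamma(t,x+m'w)\,dm'}=\eta
\]
and the denominator is positive on $[0,1]$. If $\gamma$ is constant, then $S_t=\varphi_\gamma(\eta)$.
\end{remark}

The next lemma is the main step. It shows that switching between two controls moves the state along an arc, or below it.

\begin{lemma}\label{lem-fast}
Let $t\in(0,T]$, let $\xi\in\Ub$, and let $\varepsilon\in(0,1)$ be rational. Let $\bar\psi$ be the random arc with data $(\bar X_t,\Delta X_t^\xi,\Delta Y_t^\xi)$. There are deterministic times $\tau_N<t$ with $\tau_N\to t$, and events $B_N\in\F_t$, such that the controls $\xi_N=\bar\xi+\one_{B_N}(\xi-\bar\xi)$ satisfy
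\[
\E_{\tau_N}\one_{B_N}\to\varepsilon,\qquad\Delta X_{\tau_N}^{\xi_N}\to\varepsilon\Delta X_t^\xi,\qquad\big(\Delta Y_{\tau_N}^{\xi_N}-\bar\psi(\varepsilon)\big)^+\to0
\]
in $L^k$ for every $k<\infty$.
\end{lemma}

\begin{proof}
All these variables are bounded uniformly in $N$, by Theorem \ref{thm-wp}, \eqref{Xbounded} and Lemma \ref{lem-arc}. It is therefore enough to prove convergence in probability. Let $N$ run through the integers with $N\varepsilon\in\mathbb N$. The objects constructed below depend on $N$, but the constants $C$ do not.

\smallskip\noindent\textbf{Step 1: choice of the volatilities.}
The Brownian filtration is left-continuous. We can thus find $t_N<t$ and an $\F_{t_N}$-measurable vector $(x,y,w,\eta)$, taking finitely many values, with
\[
\big\|(x,y,w,\eta)-(\bar X_t,\bar Y_t,\Delta X_t^\xi,\Delta Y_t^\xi)\big\|_{L^2}\le1/N,\qquad|y|+|w|+|\eta|\le C.
\]
Let $\psi$ be the arc with data $(x,w,\eta)$, and put $G(m)=G_t(x+mw,\psi'(m),w)=-\frac12\psi''(m)$. By Lemma \ref{lem-arc} and \eqref{Glip}, the functions $\psi,\psi',\psi''$ are bounded by $C$, and $G$ is $C$-Lipschitz.

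Apply \eqref{defG} at the finitely many possible values of $(x+\frac iNw,\psi'(\frac iN),w)$. We obtain a number $0<\delta<\min\{t-t_N,1/N\}$ and finitely-valued $\F_{t_N}$-measurable vectors $\mu^1,\dots,\mu^{N-1}\in\R^d$, with $|\mu^i|\ge1/\delta$, such that
\begin{equation}\label{choice}
g\big(s,x+\tfrac iNw,0,\psi'(\tfrac iN)\mu^i,w(\mu^i)\tp\big)\le\big(G(\tfrac iN)+\tfrac1N\big)|\mu^i|^2,\qquad s\in(t-\delta,t).
\end{equation}
Set $\tau=\tau_N=t-\delta$.

\smallskip\noindent\textbf{Step 2: the event.}
Define $M$ on $[\tau,t]$ as follows. Start from $M_\tau=\varepsilon$. A step that starts at a grid point $i/N$, $0<i<N$, follows the increments of $(\mu^i)\tp W$ until $M$ reaches $(i\pm1)/N$. The next step starts there. Stop $M$ when it reaches $0$ or $1$. Since $W$ is uniformly continuous, there are almost surely finitely many steps before $t$.

Thus $M$ is a continuous martingale in $[0,1]$ with $dM_s=\mu_s\tp dW_s$. During a step from $i/N$ we have $\mu_s=\mu^i$ and $|M_s-i/N|\le1/N$, and after absorption $\mu_s=0$. Since $0\le M\le1$, we have $\|\mu\one_{[\tau,t]}\|_{\BMO}\le1$. On $\{0<M_t<1\}$ we have $\int_\tau^t|\mu_s|^2ds\ge1/\delta$. Markov's inequality gives
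\[
\PP(0<M_t<1)\le\delta.
\]
Let $B_N=\{M_t=1\}$. Since $\E_\tau M_t=\varepsilon$, we get $\E|\E_\tau\one_{B_N}-\varepsilon|\le\delta$. This is the first assertion.

\smallskip\noindent\textbf{Step 3: the forward component.}
On $[\tau,t]$ put
\[
\tilde X=x+Mw,\qquad\tilde\theta=w\mu\tp,\qquad\tilde Y=y+\psi(M),\qquad\tilde Z=\psi'(M)\mu.
\]
Then $d\tilde X=\tilde\theta\,dW$ and $d\tilde Y=-G(M)|\mu|^2ds+\tilde Z\tp dW$. By locality,
\[
X_t^{\xi_N}=\bar X_t+\one_{B_N}\Delta X_t^\xi,\qquad Y_t^{\xi_N}=\bar Y_t+\one_{B_N}\Delta Y_t^\xi.
\]
Outside $\{0<M_t<1\}$ we have $\tilde X_t=x+\one_{B_N}w$ and $\tilde Y_t=y+\one_{B_N}\eta$. Hence $X_t^{\xi_N}-\tilde X_t\to0$ in $L^2$, and $Y_t^{\xi_N}-\tilde Y_t\to0$ in every $L^k$. Also $\E(\int_\tau^t|l(s,\tilde X_s,\tilde\theta_s)|ds)^2\le C\delta$. Estimate \eqref{lip} yields
\begin{equation}\label{Xclose}
\E\Big[\sup_{[\tau,t]}|X^{\xi_N}-\tilde X|^2+\int_\tau^t|\theta_s^{\xi_N}-\tilde\theta_s|^2ds\Big]\to0.
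\end{equation}
Since $\tilde X_\tau=x+\varepsilon w$ and $\bar X_\tau\to\bar X_t$, the second assertion follows.

\smallskip\noindent\textbf{Step 4: the backward component.}
We apply Proposition \ref{prop-comp} to $\xi_N$ and $\tilde Y$. Here $F=F^1+F^2$, where
\begin{align*}
F^1&=g(s,X^{\xi_N},\tilde Y,\tilde Z,\theta^{\xi_N})-g(s,\tilde X,\tilde Y,\tilde Z,\tilde\theta),\\
F^2&=g(s,\tilde X,\tilde Y,\tilde Z,\tilde\theta)-G(M)|\mu|^2.
\end{align*}
By \eqref{growth}, $|F^1|+|F^2|\le C(1+|\mu|^2)$. By \eqref{bmo}, the integrals of $|F^1|$ and $|F^2|$ over $[\tau,t]$ are thus bounded in every $L^k$. We also have
\[
|F^1|\le C(1+|\mu|^2)|X^{\xi_N}-\tilde X|+C(1+|\mu|)|\theta^{\xi_N}-\tilde\theta|.
\]
By \eqref{Xclose} and the Cauchy--Schwarz inequality, $\int_\tau^t|F^1|ds\to0$ in $L^1$, and hence in every $L^k$.

During a step from $i/N$, the bounds on $g_x,g_y,g_z$ show that $g(s,\tilde X,\tilde Y,\tilde Z,\tilde\theta)$ differs from the left side of \eqref{choice} by at most $C+C|\mu|^2/N$. Also $|G(M)-G(i/N)|\le C/N$. Therefore $F^2\le C+C|\mu|^2/N$. This bound also holds after absorption, where $\mu=0$. Consequently
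\[
\int_\tau^t(F_s^2)^+ds\le C\delta+\frac CN\int_\tau^t|\mu_s|^2ds\to0\quad\text{in every }L^k.
\]
Proposition \ref{prop-comp} now gives $(Y_\tau^{\xi_N}-y-\psi(\varepsilon))^+\to0$ in probability. Finally, $y-\bar Y_\tau\to0$ and, by Lemma \ref{lem-arc}, $\psi(\varepsilon)\to\bar\psi(\varepsilon)$ in probability. This proves the third assertion.
\end{proof}

\subsection{Variational inequality}

We now construct the multiplier. At this stage a crude exponent is enough, and we take $\kappa=2L$.

\begin{theorem}\label{thm-VI}
Let Assumption \ref{ass} and \eqref{sign} hold, and let $\bar\xi$ be locally optimal. There are $a_0\ge0$ and $a_1\in\R^n$, with $a_0^2+|a_1|^2=1$, such that
\begin{equation}\label{VI}
\langle a_1,\Delta X_0^\xi\rangle+a_0\bar h_y\,\varphi_\kappa(\Delta Y_0^\xi)+a_0\E[\Delta h^\xi]\ge0\qquad\text{for all }\xi\in\Ub.
\end{equation}
\end{theorem}

\begin{proof}
Put $I(\xi)=\bar h_y\varphi_\kappa(\Delta Y_0^\xi)+\E[\Delta h^\xi]$. Let $\mathcal C\subset\R^n\times\R$ be the convex cone generated by $(0,1)$ and the vectors $(\Delta X_0^\xi,I(\xi))$, $\xi\in\Ub$. If $\mathcal C\ne\R^{n+1}$, some unit vector $(a_1,a_0)$ has a nonnegative scalar product with every element of $\mathcal C$, and the theorem follows. We suppose that $\mathcal C=\R^{n+1}$ and derive a contradiction.

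Let $e_1,\dots,e_n$ be the standard basis. For $c\in[-1,1]^n$,
\[
(c,-n)=\sum_{i=1}^n\Big[\frac{1+c_i}2(e_i,-1)+\frac{1-c_i}2(-e_i,-1)\Big].
\]
Write each $(\pm e_i,-1)$ as a nonnegative combination of generators of $\mathcal C$. We obtain $\xi_1,\dots,\xi_k\in\Ub$ and continuous functions $\alpha_j\ge0$ on the cube such that
\begin{equation}\label{alpha}
\sum_{j=1}^k\alpha_j(c)\Delta X_0^{\xi_j}=c,\qquad\sum_{j=1}^k\alpha_j(c)I(\xi_j)\le-1.
\end{equation}

Let $\varepsilon\in(0,1)$ be so small that $\varepsilon\sum_j\alpha_j\le1$ on the cube. For $\delta\in(0,T)$, let $\Upsilon_\delta$ be a function of $W_\delta$ that is uniformly distributed on $(0,1)$. Put
\[
B_j=\Big\{\varepsilon\sum_{i<j}\alpha_i(c)\le\Upsilon_\delta<\varepsilon\sum_{i\le j}\alpha_i(c)\Big\},\qquad\xi^c=\bar\xi+\sum_{j=1}^k\one_{B_j}(\xi_j-\bar\xi).
\]
Then $\xi^c\in\Ub$, $|\xi^c-\bar\xi|\le C$ and $\PP(\xi^c\ne\bar\xi)\le C\varepsilon$. The map $c\mapsto\xi^c$ is continuous into $L^2$, so $c\mapsto X_0^{\xi^c}$ is continuous by \eqref{lip}.

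Keep $\varepsilon$ fixed, and write $o_\delta(1)$ for terms that vanish as $\delta\to0$, uniformly in $c$. By locality, $(X_\delta^{\xi^c},Y_\delta^{\xi^c})$ equals $(X_\delta^{\xi_j},Y_\delta^{\xi_j})$ on $B_j$, and $(\bar X_\delta,\bar Y_\delta)$ off $\bigcup_jB_j$. As $\delta\to0$, these finitely many variables and the variables $\E_\delta[\Delta h^{\xi_j}]$ converge in $L^1$ to their deterministic values at time zero. Moreover $|X_0^{\xi^c}-\E X_\delta^{\xi^c}|\le C\sqrt\delta$. Hence
\begin{equation}\label{mixX}
\Delta X_0^{\xi^c}=\varepsilon c+o_\delta(1),\qquad\E[\Delta h^{\xi^c}]=\varepsilon\sum_j\alpha_j(c)\E[\Delta h^{\xi_j}]+o_\delta(1).
\end{equation}

By \eqref{growth} and the choice $\kappa=2L$, the drifts of both processes $\exp(\pm\kappa Y^{\xi^c})$ are bounded below by $-C$. So $\exp(\pm\kappa Y_0^{\xi^c})\le\E\exp(\pm\kappa Y_\delta^{\xi^c})+C\delta$, and therefore
\[
\pm\kappa\Delta Y_0^{\xi^c}\le e^{\pm\kappa\Delta Y_0^{\xi^c}}-1\le\varepsilon\sum_j\alpha_j(c)\big(e^{\pm\kappa\Delta Y_0^{\xi_j}}-1\big)+o_\delta(1).
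\]
In particular,
\begin{equation}\label{mixY}
|\Delta Y_0^{\xi^c}|\le C\varepsilon+o_\delta(1),\qquad\Delta Y_0^{\xi^c}\le\varepsilon\sum_j\alpha_j(c)\varphi_\kappa(\Delta Y_0^{\xi_j})+o_\delta(1).
\end{equation}

Choose $\delta=\delta(\varepsilon)$ so that the error terms in \eqref{mixX} and \eqref{mixY} have norm at most $\varepsilon^2$. The continuous map $c\mapsto c-\varepsilon^{-1}\Delta X_0^{\xi^c}$ then sends the cube into itself. By Brouwer's theorem it has a fixed point $c$, and the corresponding $\xi^c$ is feasible. Write $\eta=\Delta Y_0^{\xi^c}=O(\varepsilon)$. Then
\[
J(\xi^c)-J(\bar\xi)=\eta\int_0^1\E[h_y(\xi^c,\bar Y_0+\lambda\eta)]\,d\lambda+\E[\Delta h^{\xi^c}].
\]
As $\varepsilon\to0$, the integral tends to $\bar h_y$ by dominated convergence, because $\PP(\xi^c\ne\bar\xi)\to0$ and $|\xi^c|\le|\bar\xi|+C$. Using \eqref{sign} and \eqref{alpha}--\eqref{mixY}, we find
\[
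J(\xi^c)-J(\bar\xi)\le\varepsilon\sum_j\alpha_j(c)I(\xi_j)+o(\varepsilon)\le-\varepsilon+o(\varepsilon).
\]
Since $\|\xi^c-\bar\xi\|_{L^\nu}\le C\varepsilon^{1/\nu}$, this contradicts local optimality.
\end{proof}

\subsection{Maximum principle}

The adjoint system associated with $\bar\xi$ and a multiplier $(a_0,a_1)$ is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp_t&=\big(l_x(t)^*p_t+q_tg_x(t)\big)dt+\big(l_\theta(t)^*p_t+q_tg_\theta(t)\big)dW_t,\quad&p_0&=a_1,\\
dq_t&=q_tg_y(t)\,dt+q_tg_z(t)\tp dW_t,&q_0&=a_0\bar h_y,
\end{aligned}\right.
\end{equation}
where the derivatives are evaluated along $\bar\Lambda$. This is the adjoint system of \cite{JX}, with an expectation taken in $q_0$ so that $q_0$ is deterministic. It is well posed by Lemma \ref{lem-dual}, and $q\ge0$ when $a_0\ge0$.

\begin{theorem}\label{thm-SMP}
Let Assumption \ref{ass} hold, let $\nu\in[2,\infty)$, and let $K\subset\R^n$ be any nonempty set. Let $\bar\xi$ be locally optimal, with the sign convention \eqref{sign}. Then there are $a_0\ge0$ and $a_1\in\R^n$, not both zero, such that the solution $(p,q)$ of \eqref{adj} has the following properties.

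(i) For every $t\in(0,T]$ and every $\xi\in\Uad$, feasible or not,
\begin{equation}\label{SMPdyn}
\langle p_t,X_t^\xi-\bar X_t\rangle+q_t\,S_t\big(\bar X_t,X_t^\xi-\bar X_t,Y_t^\xi-\bar Y_t\big)+a_0\E_t[\Delta h^\xi]\ge0\quad\PP\text{-a.s.}
\end{equation}

(ii) Almost surely, for all $v\in K$ simultaneously,
\begin{equation}\label{SMPterm}
\langle p_T,v-\bar\xi\rangle+q_T\,S_T\big(\bar\xi,v-\bar\xi,\Phi(v)-\Phi(\bar\xi)\big)+a_0\big(h(v,\bar Y_0)-h(\bar\xi,\bar Y_0)\big)\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Take $(a_0,a_1)$ from Theorem \ref{thm-VI}. Fix $t\in(0,T]$ and, to begin with, $\xi\in\Ub$. Let $\bar\psi$ be as in Lemma \ref{lem-fast}, and put $S=\bar\psi'(0)$. By Lemma \ref{lem-arc}, $S$ is bounded and $\bar\psi(\varepsilon)\le\varepsilon S+C\varepsilon^2$.

Let $\beta^*$ be conjugate to the exponent $\beta$ of Lemma \ref{lem-dual}. For each rational $\varepsilon\in(0,1)$, apply Lemma \ref{lem-fast} with $N$ large. We obtain a time $\tau_\varepsilon\in(t-\varepsilon,t)$ and a control $\xi^\varepsilon=\bar\xi+\one_B(\xi-\bar\xi)$, with $\PP(B)\le2\varepsilon$, such that
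\begin{gather}
\big\|\Delta X_{\tau_\varepsilon}^{\xi^\varepsilon}-\varepsilon\Delta X_t^\xi\big\|_{L^{\beta^*}}+\big\|(\Delta Y_{\tau_\varepsilon}^{\xi^\varepsilon}-\varepsilon S)^+\big\|_{L^{\beta^*}}\le C\varepsilon^2,\label{eps1}\\
\big|\E[\Delta h^{\xi^\varepsilon}]-\varepsilon\E[\Delta h^\xi]\big|\le\varepsilon^2.\label{eps2}
\end{gather}
To justify \eqref{eps2}, note that $\E_{\tau_N}[\Delta h^\xi]\to\E_t[\Delta h^\xi]$ in $L^1$. Since $B_N\in\F_t$, it follows that
\[
\E[\one_{B_N}\Delta h^\xi]=\E\big[\E_{\tau_N}[\one_{B_N}]\,\E_{\tau_N}[\Delta h^\xi]\big]+o(1)\to\varepsilon\E[\Delta h^\xi].
\]

Consider any initial value $(\hat p_0,\hat q_0)$ with $\hat q_0\ge0$. Let $(\hat p^\varepsilon,\hat q^\varepsilon)$ and $(\hat p,\hat q)$ be the corresponding solutions of \eqref{dual} for $\xi^\varepsilon$ and $\bar\xi$. Since $\hat q^\varepsilon\ge0$, Lemma \ref{lem-dual}(i),(ii) and \eqref{eps1} give
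\begin{equation}\label{transport}
\begin{aligned}
\langle\hat p_0,\Delta X_0^{\xi^\varepsilon}\rangle+\hat q_0\Delta Y_0^{\xi^\varepsilon}
&\le\varepsilon\,\E\big[\langle\hat p_{\tau_\varepsilon}^\varepsilon,\Delta X_t^\xi\rangle+\hat q_{\tau_\varepsilon}^\varepsilon S\big]+C\varepsilon^2\\
&=\varepsilon\,\E\big[\langle\hat p_t,\Delta X_t^\xi\rangle+\hat q_tS\big]+o(\varepsilon).
\end{aligned}
\end{equation}
The last equality uses Lemma \ref{lem-dual}(iii) and the continuity of $(\hat p,\hat q)$.

The choices $(\hat p_0,\hat q_0)=(\pm e_i,0)$ and $(0,1)$ show that $\Delta X_0^{\xi^\varepsilon}=O(\varepsilon)$ and $\Delta Y_0^{\xi^\varepsilon}\le C\varepsilon$. If $q_0=a_0\bar h_y>0$, then \eqref{VI} and \eqref{eps2} also give $\varphi_\kappa(\Delta Y_0^{\xi^\varepsilon})\ge-C\varepsilon$, so that $\Delta Y_0^{\xi^\varepsilon}=O(\varepsilon)$. Hence
\[
q_0\varphi_\kappa(\Delta Y_0^{\xi^\varepsilon})=q_0\Delta Y_0^{\xi^\varepsilon}+O(\varepsilon^2),
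\]
and this is trivially true if $q_0=0$. Insert $\xi^\varepsilon$ in \eqref{VI}, and use \eqref{eps2} and \eqref{transport} with $(\hat p_0,\hat q_0)=(a_1,q_0)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
\begin{equation}\label{inmean}
\E\big[\langle p_t,\Delta X_t^\xi\rangle+q_tS_t(\bar X_t,\Delta X_t^\xi,\Delta Y_t^\xi)+a_0\Delta h^\xi\big]\ge0,\qquad\xi\in\Ub.
\end{equation}

For $D\in\F_t$, apply \eqref{inmean} to $\bar\xi+\one_D(\xi-\bar\xi)$. By locality and $S_t(x,0,0)=0$, this multiplies the integrand by $\one_D$. As $D$ is arbitrary, \eqref{SMPdyn} holds for $\xi\in\Ub$. For general $\xi\in\Uad$, apply it to $\bar\xi+\one_{\{|\xi-\bar\xi|\le j\}}(\xi-\bar\xi)$ and let $j\to\infty$. Each term converges in probability, by Lemma \ref{lem-stab}, the continuity of $S_t$ and the integrability of $\Delta h^\xi$. This proves (i).

Choose a countable set $K_0\subset K$ whose image under $v\mapsto(v,\Phi(v),h(v,\bar Y_0))$ is dense in the image of $K$. Part (i), with $t=T$ and $\xi\equiv v$, gives \eqref{SMPterm} for all $v\in K_0$ outside one null set. The continuity of $S_T$ extends it to all $v\in K$.
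\end{proof}

The following corollaries are stated under the hypotheses of Theorem \ref{thm-SMP}.

\begin{corollary}\label{cor-exp}
Let $\gamma\in\R$ satisfy $G_t(x,\zeta,w)\le\frac\gamma2\zeta^2$ for all $t,x,\zeta,w$; one can always take $\gamma=L$. Then for each $\xi\in\Uad$, almost surely,
\begin{equation}\label{expform}
\langle p_t,X_t^\xi-\bar X_t\rangle+q_t\,\varphi_\gamma(Y_t^\xi-\bar Y_t)+a_0\E_t[\Delta h^\xi]\ge0\qquad\text{for all }t\in[0,T].
\end{equation}
If $G_T\le0$, in particular if $g_z$ is bounded, then the linear condition \eqref{linear} holds.
\end{corollary}

\begin{proof}
By Lemma \ref{lem-arc} and $q\ge0$, inequality \eqref{SMPdyn} implies \eqref{expform} at rational $t\in(0,T]$. The left side of \eqref{expform} is continuous in $t$. If $G_T\le0$, then $S_T(x,w,\eta)\le\eta$, so \eqref{SMPterm} implies \eqref{linear}.
\end{proof}

\begin{corollary}\label{cor-JX}
If $K$ is convex and $\Phi$ and $h(\cdot,\bar Y_0)$ are differentiable, then \eqref{JXcond} holds.
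\end{corollary}

\begin{proof}
Use \eqref{SMPterm} at the point $\bar\xi(\omega)+\lambda(v-\bar\xi(\omega))$, divide by $\lambda$, and let $\lambda\downarrow0$. By \eqref{Sbounds}, $S_T(x,w,\eta)=\eta+O(\eta^2)$ uniformly in $(x,w)$, so the limit is \eqref{JXcond}. The sign change leading to \eqref{sign} replaces $(q,\Phi)$ by $(-q,-\Phi)$ and leaves \eqref{JXcond} unchanged.
\end{proof}

\begin{corollary}\label{cor-normal}
Suppose that $x_0$ is an interior point of the convex hull of $\{X_0^\xi:\xi\in\Uad\}$. Then $a_0>0$. If also $h(x,y)=y$, the following are equivalent for any feasible $\bar\xi$:

(a) $\bar\xi$ is locally optimal;

(b) \eqref{SMPdyn} holds for all $t$ and $\xi$, with $a_0=1$ and some $a_1$;

(c) $\bar\xi$ minimizes $J$ over all feasible controls.
\end{corollary}

\begin{proof}
If $a_0=0$, then \eqref{expform} at $t=0$ gives $\langle a_1,X_0^\xi-x_0\rangle\ge0$ for all $\xi\in\Uad$. This forces $a_1=0$, a contradiction. After scaling the multiplier, (a) therefore implies (b). The proof of Corollary \ref{cor-exp} shows that (b) implies \eqref{expform} with $\gamma=L$. At $t=0$, for feasible $\xi$, this reads $\varphi_L(Y_0^\xi-\bar Y_0)\ge0$, which is (c). Clearly (c) implies (a).
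\end{proof}

\begin{remark}\label{rem-strict}
Condition \eqref{SMPterm} is strictly stronger than \eqref{JXcond}, even for convex $K$ and smooth data. Take $n=d=1$, $K=\R$, $l=0$, $g=\frac\gamma2z^2$ and $h(x,y)=y$. The constant control $x_0$ has constant adjoint processes. It satisfies \eqref{JXcond} for every bounded smooth $\Phi$, with $(a_0,a_1)=(1,-\Phi'(x_0))$. It satisfies \eqref{SMPterm} for some nonzero multiplier only if $\varphi_\gamma\circ\Phi$ has a supporting line from below at $x_0$. In that case it is optimal, because $\varphi_\gamma(Y_0^\xi)=\E[\varphi_\gamma(\Phi(\xi))]$ and $X_0^\xi=\E\xi$. So here \eqref{SMPterm} decides whether the constant control is optimal, while \eqref{JXcond} never excludes it.
\end{remark}

\subsection{Sharpness}

We consider the scale-invariant problems in which
\begin{equation}\label{scale}
n=1,\quad l=0,\quad h(x,y)=y,\quad g=g(x,z,\theta),\quad g(x,\lambda z,\lambda\theta)=\lambda^2g(x,z,\theta)\ \ (\lambda>0).
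\end{equation}
The dimension $d$ is arbitrary. In this case $S_t=S$ and $G_t=G$ do not depend on $t$, and
\[
G(x,\zeta,w)=\min_{|e|=1}g(x,\zeta e,we\tp).
\]
Call a function $\tilde S(x,w,\eta)$ \emph{valid for $g$} if the following holds. For every compact interval $K$, every $x_0$, and every bounded $C^1$ function $\Phi$ with bounded derivative, each optimal control satisfies \eqref{SMPterm} with $\tilde S$ in place of $S_T$, for some nonzero multiplier with $a_0\ge0$. By Theorem \ref{thm-SMP}, $S$ is valid.

\begin{proposition}\label{prop-sharp}
Let Assumption \ref{ass} and \eqref{scale} hold.

(i) If $\tilde S\le S$ is valid for $g$, then $\tilde S(x,w,\eta)=S(x,w,\eta)$ whenever $w\ne0$.

(ii) The function $\tilde S(x,w,\eta)=\eta$, which corresponds to \eqref{linear}, is valid for $g$ if and only if $G\le0$.
\end{proposition}

\begin{proof}
We first construct optimal controls. Let $w\ne0$, and let $\psi$ solve the differential equation in \eqref{bvp} on an interval $[m_-,m_+]$, with $m_-<0<m_+$ and $\psi(0)=0$. Take
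\[
K=\{x+mw:m_-\le m\le m_+\},\qquad\Phi(x+mw)=\psi(m),\qquad x_0=x,
\]
and extend $\Phi$ to a bounded $C^1$ function with bounded derivative.

For feasible $\xi$ we have $X^\xi=x+Mw$, where $M$ is a martingale in $[m_-,m_+]$ with $M_0=0$. Write $dM=\mu\tp dW$; then $\|\mu\|_{\BMO}<\infty$. The process $\tilde Y=\psi(M)$ ends at $\Phi(\xi)$, and in Proposition \ref{prop-comp} it has
\[
F=g(X^\xi,\psi'(M)\mu,w\mu\tp)-G(X^\xi,\psi'(M),w)|\mu|^2\ge0.
\]
Hence $Y_0^\xi\ge\psi(0)=0$. The constant control $\bar\xi=x$ has $(\bar Y,\bar Z,\bar\theta)=0$, so it is optimal. By homogeneity, all first derivatives of $g$ vanish along its trajectory. Thus $p\equiv a_1$ and $q\equiv a_0$.

(i) Extend the arc with data $(x,w,\eta)$ to a solution on $[-\rho,1]$, for some $\rho>0$, and use the problem just constructed. By \eqref{Gprop}, $m\mapsto\psi(-\rho m)$ is the arc with data $(x,-\rho w,\psi(-\rho))$. Therefore $S(x,-\rho w,\psi(-\rho))=-\rho S(x,w,\eta)$. The validity of $\tilde S$ at $v=x+w$ and $v=x-\rho w$, together with $\tilde S\le S$, gives
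\[
0\le a_1w+a_0\tilde S(x,w,\eta)\le a_1w+a_0S(x,w,\eta)\le0.
\]
If $a_0=0$, then $a_1=0$, which is excluded. So $a_0>0$ and $\tilde S(x,w,\eta)=S(x,w,\eta)$.

(ii) If $G\le0$, use Corollary \ref{cor-exp}. Otherwise $G(x,\zeta,w)>0$ at some point, and by continuity we may take $w\ne0$. The solution with $\psi(0)=0$ and $\psi'(0)=\zeta$ is strictly concave on some interval $[-\rho,\rho]$. For the corresponding problem, \eqref{linear} at $v=x\pm\rho w$ reads $\pm\rho a_1w+a_0\psi(\pm\rho)\ge0$. Since $\psi(\rho)+\psi(-\rho)<0$, adding these inequalities gives $a_0=0$, and then $a_1=0$. So the linear condition is not valid.
\end{proof}

\section{An application to robust recursive utility maximization with a non-concave terminal utility}

We use the market and the aggregator of \cite[Section 4]{JX}, but we allow a general terminal utility and a general constraint set. The interest rate $r_t$ and the risk premium $\phi_t\in\R^d$ are deterministic and bounded. The volatility matrix is bounded and has a bounded inverse. The investor consumes at the rate $cX_t$, with $c\ge0$. Writing $\theta_t\in\R^{1\times d}$ for the exposure of the portfolio to $W$, the wealth satisfies
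\[
dX_t=\big((r_t-c)X_t+\theta_t\phi_t\big)dt+\theta_t\,dW_t,\qquad X_0=x_0.
\]
The terminal wealth $\xi\in L^2$ must lie in a nonempty set $K\subset[0,\infty)$. Put
\[
\Gamma_t=\exp\Big\{-\int_0^t\big(r_s-c+\tfrac12|\phi_s|^2\big)ds-\int_0^t\phi_s\tp dW_s\Big\}.
\]
Then $X_t^\xi=\Gamma_t^{-1}\E_t[\Gamma_T\xi]\ge0$, so bankruptcy is excluded at all times.

The recursive utility has aggregator $U(cx)-\lambda y-\frac\gamma2|z|^2$ and terminal value $V(\xi)$. Here $\lambda\ge0$, $\gamma>0$, $U$ is bounded and $C^1$ with bounded derivative, and $V$ is any bounded Borel function. Let $Y$ be minus the utility. Maximizing the utility is then our problem with
\[
l=-(r_t-c)x-\theta\phi_t,\qquad g=-U(cx)-\lambda y+\tfrac\gamma2|z|^2,\qquad\Phi=-V,\qquad h(x,y)=y.
\]

\begin{proposition}\label{prop-app}
Suppose that $\inf K<x_0/\E\Gamma_T<\sup K$, and put $V_\gamma=(1-e^{-\gamma V})/\gamma$. Every locally optimal terminal wealth $\bar\xi$ is globally optimal, and there is $a_1\in\R$ such that
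\begin{equation}\label{argmax}
\bar\xi\in\operatorname*{arg\,max}_{v\in K}\big\{V_\gamma(v)-\Pi v\big\}\quad\PP\text{-a.s.}
\end{equation}
Here
\begin{align*}
\Pi&=\frac{\Gamma_T}{D_T}\Big(a_1-c\int_0^TU'(c\bar X_s)\,e^{\gamma\bar Y_s}D_s\Gamma_s^{-1}ds\Big),\\
D_t&=\exp\Big\{-\lambda t-\gamma\bar Y_0-\gamma\int_0^t\big(U(c\bar X_s)+\lambda\bar Y_s\big)ds\Big\}.
\end{align*}
\end{proposition}

\begin{proof}
A constant control $v\in K$ has $X_0^v=v\,\E\Gamma_T$. So Corollary \ref{cor-normal} applies, $\bar\xi$ is globally optimal, and we may take $a_0=1$. Then $q_t=e^{-\lambda t}\mathcal E(\gamma\bar Z)_t$, and the equation for $\bar Y$ turns this into $q_t=e^{\gamma\bar Y_t}D_t$. Solving the linear equation for $p$ gives $p_T=\Pi D_T$. By Remark \ref{rem-explicit}, $S_T=\varphi_\gamma(\eta)$. Since $\bar Y_T=-V(\bar\xi)$, condition \eqref{SMPterm} becomes
\[
D_T\big[\Pi(v-\bar\xi)-V_\gamma(v)+V_\gamma(\bar\xi)\big]\ge0,\qquad v\in K,
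\]
which is \eqref{argmax}.
\end{proof}

Thus an optimal terminal wealth takes values only where $V_\gamma$ touches its concave envelope on $K$. This set depends on $V$, $K$ and the robustness parameter $\gamma$, but not on the market, the discount rate or the consumption. When $\lambda=0$ and $U=0$, the exponential transformation (see \cite{Ski}) reduces the problem to maximizing $\E[V_\gamma(\xi)]$, and \eqref{argmax} is the familiar concavification rule (see \cite{Car}). Proposition \ref{prop-app} shows that the rule persists with discounting and consumption, where that reduction is not available.

For an example, take $K=[0,\infty)$, $x_0>0$, and the capped bonus $V(x)=\min\{(x-k)^+,1\}$ with $k>0$. Let $x^*$ be the unique root in $(k,\infty)$ of $e^{\gamma(x-k)}=1+\gamma x$, and put $x_\gamma=\min\{x^*,k+1\}$. On $(k,k+1)$, the derivative of $V_\gamma(v)/v$ has the sign of $1+\gamma v-e^{\gamma(v-k)}$. Hence $V_\gamma(v)/v$ attains its maximum $\Pi_*\in(0,1)$ only at $x_\gamma$. The existence of a maximizer in \eqref{argmax} forces $\Pi\ge0$. Since $V_\gamma$ is strictly concave on $[k,k+1]$, we obtain
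\[
\begin{array}{ll}
\bar\xi=0&\text{on }\{\Pi>\Pi_*\},\\[2pt]
\bar\xi\in\{0,x_\gamma\}&\text{on }\{\Pi=\Pi_*\},\\[2pt]
\bar\xi=k+\min\{1,\gamma^{-1}\ln(1/\Pi)\}\quad&\text{on }\{0<\Pi<\Pi_*\},\\[2pt]
\bar\xi\ge k+1&\text{on }\{\Pi=0\}.
\end{array}
\]
In particular, $\bar\xi$ almost surely avoids the interval $(0,x_\gamma)$.

\begin{remark}
The linear condition \eqref{linear} would concavify $V$ instead of $V_\gamma$, and would exclude the whole interval $(0,k+1)$. If $e^\gamma>1+\gamma(k+1)$, then $x_\gamma<k+1$, and that conclusion can be wrong. Take $\lambda=0$, $U=0$ and a constant $\phi\ne0$. For $a>0$, the pointwise maximizer $\xi_a$ of $V_\gamma(v)-a\Gamma_Tv$ is optimal for the initial wealth $\E[\Gamma_T\xi_a]$. Since $\Gamma_T$ is lognormal, $\xi_a$ lies in $(x_\gamma,k+1)$ with positive probability.
\end{remark}

\end{document}
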